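# A DE FINETTI THEOREM FOR SHUFFLED LONG-RANGE DEPENDENT GAUSSIAN ERRORS, WITH APPLICATIONS TO RANDOM DESIGN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y_i=f(X_i)+G(\xi_i)$, where the predictors are i.i.d. and independent of a stationary Gaussian sequence $\xi_i$. Its correlations equal $C_0j^{-\gamma}$ up to a summable term, and its spectral density is bounded away from zero. For nonnegative correlations we prove that the whole sample $\xi_1,\dots,\xi_n$, put in random order, is within $o(1)$ in total variation of an i.i.d. sample from an explicit random density. We find the exact condition on the correlations for such an approximation, and show that contiguity holds without it. Consequently, convergence rates in probability and limit laws of all procedures that ignore the order of the data carry over from i.i.d. errors, provided they hold uniformly over a shrinking neighbourhood of the marginal law. For rates, it suffices to check normal laws with unknown mean if and only if $\gamma>1/2$, and with unknown mean and variance if and only if $\gamma>1/3$. We deduce oracle inequalities for least squares series estimators under an arbitrary design distribution.

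2020 *Mathematics Subject Classification*: 62G08, 62G20, 60G09, 60G15.

*Key words and phrases*: series regression, long-range dependence, exchangeability, contiguity, oracle inequality.

**1. Introduction.** Suppose that we observe $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$, where the predictors $X_i$ are i.i.d. with an arbitrary distribution. The errors are $\eta_i=G(\xi_i)$, where $G$ is measurable and $(\xi_i)$ is a stationary standard Gaussian sequence independent of the predictors. Throughout the paper, the correlations $r_j=E\xi_0\xi_j$ and the spectral density $\hat r(t)=\sum_j r_je^{ijt}$ satisfy

$$r_j=C_0j^{-\gamma}+r_j^*\quad(j\ge1),\qquad \sum_j|r_j^*|<\infty,\qquad \inf\hat r>0,\tag{1}$$

with $C_0,\gamma>0$. The long-range dependent case $\gamma<1$ includes fractional Gaussian noise with $H>1/2$ and stationary invertible FARIMA sequences with $0<d<1/2$. The case $\gamma>1$ is that of summable correlations.

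Let $\hat f_N$ be the least squares estimator in the span of functions $e_1,\dots,e_N$, and put

$$d_{nN}=\frac1n\sum_{i=1}^n\bigl(f(X_i)-\hat f_N(X_i)\bigr)^2 .$$

For second order errors with covariances $Cj^{-\gamma}$ and approximation error $O(N^{-\alpha})$, Popiński [18] obtained the rate $n^{-2\alpha\gamma/(2\alpha+1)}$ for $d_{nN}$, under conditions on the design density, the system and $N$. He contrasted this with independent errors, for which a sharper bound holds for every design density. This raises the question of how much of the theory for independent errors survives under long-range dependence. It has been answered for particular problems: kernel estimators [5], [13], trigonometric and wavelet estimators [8], [14], and minimax rates [21].

Under (1) we answer it for all procedures that treat the pairs $(X_i,Y_i)$ symmetrically. As the predictors are i.i.d., the distribution of such a procedure does not change when the errors are permuted. It is therefore determined by the *shuffled law*

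$$P_n=\mathcal L(\xi_{\pi(1)},\dots,\xi_{\pi(n)}),$$

where $\pi$ is an independent uniform permutation.

Section 2 contains the tools. The main result, Theorem 3.1, states that $P_n$ can be approximated in total variation by mixtures of i.i.d. laws if and only if $\sum_{j\ne0}r_j^k\ge0$ for all integers $k>1/\gamma$. Without this condition $P_n$ is still contiguous to a mixture with $\lfloor1/\gamma\rfloor$ random parameters. Section 4 turns these facts into a transfer principle for rates and limit laws, and Section 5 applies it to data-driven series estimators.

The closest earlier work is that of Han and Niles-Weed [9]. They bound the $\chi^2$-divergence between a shuffled vector of *independent* variables and an i.i.d. vector, and their inequality (Lemma 2.3 below) is an essential ingredient here. In general their divergence is bounded but not small. The resulting de Finetti approximation covers $o(n)$ of the $n$ coordinates, and the general one of Diaconis and Freedman [7] covers $o(\sqrt n)$. Our approximation covers all $n$ coordinates, because positive dependence restores the variance lost in sampling without replacement.

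The leading terms of our random density are those of the expansions of long-memory empirical processes in [6], [11]. For weakly dependent data, Neumann [17] coupled kernel density estimators with their i.i.d. counterparts. These results control particular statistics rather than the law of the unordered sample.

**2. Approximation of shuffled independent observations.** Let $\varphi_t$ be the $\mathcal N(0,t)$ density, $\varphi=\varphi_1$, and let $H_0,H_1,\dots$ be the Hermite polynomials, orthonormal in $L^2(\varphi)$. The symbol $\|\cdot\|$ denotes the total variation norm, that is, the $L^1$ norm of a density. We call $(R_n)$ contiguous to $(Q_n)$ if $Q_n(B_n)\to0$ implies $R_n(B_n)\to0$. For $b\in\ell^2$ put $\nu_b=\bigotimes_{k\ge1}\mathcal N(b_k,1)$. Standard facts on contiguity and on Gaussian polynomials can be found in [19] and [12]. Everything in this section also applies along subsequences.

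A sequence of positive densities $q_n$ is *regular* if $\int(1+|y|)^l|q_n-\varphi|\,dy\to0$ for every $l$. For such a sequence put $Q_n=q_n^{\otimes n}$ and

$$T_{nk}(y)=\frac1{\sqrt n}\sum_{j=1}^n\Bigl(H_k(y_j)-\int H_kq_n\Bigr),\qquad T_n=(T_{nk})_{k\ge1}.$$

Under $Q_n$, each $T_{nk}$ has bounded moments of every order, and $T_n$ converges in law to $\nu_0$ in the product topology.

A *test function* is a bounded Lipschitz function of finitely many coordinates. We call a sequence of probability measures $R_n$ on $\mathbb R^n$ *tame over* $(q_n)$ if for each $\delta>0$ some test function $F$ satisfies

$$\limsup_{n\to\infty}\|R_n-F(T_n)Q_n\|<\delta .$$

For tame sequences, total variation distances can be computed from the limit law of $T_n$.

LEMMA 2.1. *Let $(R_n)$ be tame over $(q_n)$. Under $R_n$, $T_n$ converges in law to a measure $\nu=\Lambda\nu_0$, called the limit of $(R_n)$, and for every test function $F$,*

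$$\|R_n-F(T_n)Q_n\|\to\int|\Lambda-F|\,d\nu_0.\tag{2}$$

*Moreover, the following statements hold, with tameness always taken over $(q_n)$.*

(a) *If $(R'_n)$ is tame with limit $\nu'$, then $\|R_n-R_n'\|\to\|\nu-\nu'\|$.*

(b) *If $\nu$ is equivalent to $\nu_0$, then $(R_n)$ and $(Q_n)$ are mutually contiguous.*

(c) *If a sequence of random measures is almost surely tame, then its expectation is tame, and its limit is the expectation of the limits.*

(d) *Let $|g_n|\le1$ and $\mu\in\ell^2$. Suppose that for each finitely supported $b$ there is a tame sequence $(R_n^b)$ with limit $\nu_{b-\mu}$ and $\int g_n\,dR_n^b\to0$. Then $\int g_n\,dR_n\to0$.*

Proof. For test functions $F,F'$ we have $\|F(T_n)Q_n-F'(T_n)Q_n\|\to\int|F-F'|\,d\nu_0$. Hence the functions given by the definition for $\delta=1/l$ form a Cauchy sequence in $L^1(\nu_0)$. Let $\Lambda$ be its limit. The triangle inequality gives (2), the convergence in law, and (a). It also shows that under $Q_n$ the likelihood ratio $dR_n/dQ_n$ converges in law to $\Lambda$. Thus (b) follows from Le Cam's first lemma.

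Fix test functions $F_1,F_2,\dots$ dense in $L^1(\nu_0)$. In (c), let $l$ be the first index for which $F_l$ approximates the random sequence within $\delta$. Choose $L$ with $P(l>L)<\delta$. By Fatou's lemma the test function $E[F_l1_{\{l\le L\}}]$ approximates the expectation within $2\delta$. The limit is identified by bounded convergence.

In (d), a diagonal argument shows that each subsequence has a further one along which $\int g_nF(T_n)\,dQ_n\to\int gF\,d\nu_0$ for all test functions, with some $|g|\le1$. By (2), along it $\int g_n\,dR_n\to\int g\,d\nu$, and likewise $\int g\,d\nu_{b-\mu}=0$ for every finitely supported $b$. The exponentials $e^{\langle b,\cdot\rangle}$ span a dense subspace of $L^2(\nu_{-\mu})$, and $\nu_{-\mu}$ is equivalent to $\nu_0$. Hence $g=0$. ■

By (2), a sequence is tame whenever each of its subsequences has a tame subsequence and all these have the same limit.

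LEMMA 2.2. *Let $(p_n)$ and $(q_n)$ be regular, and suppose that*

$$h_n=2\sqrt n(\sqrt{p_n}-\sqrt{q_n})\to h=\sqrt\varphi\sum_kb_kH_k\quad\text{in }L^2(\mathbb R).$$

*Then $b_0=0$, the sequence $(p_n^{\otimes n})$ is tame over $(q_n)$ with limit $\nu_b$, and every sequence tame over $(p_n)$ is tame over $(q_n)$.*

Proof. By regularity, $H_k\sqrt{p_n}$ and $H_k\sqrt{q_n}$ tend to $H_k\sqrt\varphi$ in $L^2$. Therefore

$$\sqrt n\int H_k(p_n-q_n)\to b_k,\tag{3}$$

and in particular $b_0=0$. Put $\ell_n=h_n/\sqrt{q_n}$. The squared $L^2(q_n)$ norm of $\ell_n-\sum_{k\le K}b_kH_k$ tends to $\sum_{k>K}b_k^2$, so $\ell_n^2$ is uniformly integrable under $q_n$. Also $\sqrt n\int\ell_nq_n=-\frac14\int h_n^2$. Under $Q_n$, Taylor's formula gives

$$\log\frac{dp_n^{\otimes n}}{dQ_n}=2\sum_j\log\Bigl(1+\frac{\ell_n(y_j)}{2\sqrt n}\Bigr)=\frac1{\sqrt n}\sum_j\Bigl(\ell_n(y_j)-\int\ell_nq_n\Bigr)-\frac{|b|^2}2+o_p(1).$$

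The likelihood ratio converges in law to a variable of mean one, so it is uniformly integrable. It is therefore approximated in $L^1(Q_n)$ by $\min\{M,\exp(\sum_{k\le K}b_kT_{nk}-|b|^2/2)\}$ with $K$ and $M$ large. This proves tameness with limit $\nu_b$.

If $F$ approximates a sequence over $(p_n)$, choose $F'$ approximating $(p_n^{\otimes n})$ over $(q_n)$ within $\delta/\sup|F|$. By (3), the test function $F(\cdot-b)F'$ approximates that sequence over $(q_n)$, with an additional error of at most $\delta$. ■

The hypothesis of Lemma 2.2 holds if $\sqrt n(p_n-q_n)/\sqrt{q_n}\to h$ in $L^2$. It also holds if $p_n\ge\varphi/2$ and $\sqrt n(p_n-q_n)/\sqrt\varphi\to h$. In both cases $h_n$ is the given function times a bounded factor that tends to one locally in measure.

Now take independent variables with positive densities $p_{n1},\dots,p_{nn}$, and let $p_n$ be the mean of these densities. Put

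$$\kappa(i,y)=\frac{p_{ni}(y)}{p_n(y)}-1,\qquad A_{ii'}=\frac1n\int\kappa(i,y)\kappa(i',y)p_n(y)\,dy .$$

The kernel $\kappa$ has mean zero in $i$, and in $y$ under $p_n$. The matrix $A$ is positive semidefinite and annihilates $\mathbf 1=(1,\dots,1)^T$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. The shuffled vector has, with respect to $p_n^{\otimes n}$, the density

$$L=E_\pi\prod_{j=1}^n\bigl(1+\kappa(\pi(j),y_j)\bigr)=\sum_{l=0}^nL_l,\qquad L_l=\sum_{|J|=l}E_\pi\prod_{j\in J}\kappa(\pi(j),y_j).$$

The terms $L_l$ are orthogonal in $L^2(p_n^{\otimes n})$. The next lemma and its proof are due to Han and Niles-Weed [9]; we only insert the parameter $t$.

LEMMA 2.3. *If $t\ge0$ and $t\lambda_1<1$, then $\sum_lt^l\|L_l\|_2^2\le\prod_k(1-t\lambda_k)^{-1}$.*

Proof. Replacing $\kappa$ by $\sqrt t\,\kappa$ and integrating $L^2$, we see that the left side is the permanent of $\mathbf 1\mathbf 1^T+tnA$ divided by $n!$. By Wick's formula this permanent equals $E\prod_i|Z_i|^2$, where $Z$ is a circular complex Gaussian vector with that covariance matrix. Let $E_0,E_1,\dots$ be independent standard exponential variables. The arithmetic-geometric mean inequality gives

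$$E\prod_i|Z_i|^2\le E\Bigl(\frac1n\sum_i|Z_i|^2\Bigr)^n=E\Bigl(E_0+\sum_kt\lambda_kE_k\Bigr)^n=n!\sum_{n_1+n_2+\cdots\le n}\prod_k(t\lambda_k)^{n_k}.$$

Dropping the restriction on the sum proves the lemma. ■

The following lemma rests on a chaos expansion of a permanent. An expansion of this kind was used in another setting by Harchaoui, Liu and Pal [10].

LEMMA 2.4. *Let $0<c<1$, $a=1-c$ and $p_{ni}=\varphi_c(\cdot-x_{ni})$. Suppose that all empirical moments of $x_{n1},\dots,x_{nn}$ converge to those of $\mathcal N(0,a)$, and that*

$$\int\frac{\sum_ip_{ni}^2}{\sum_ip_{ni}}\,dy\to\frac1c.\tag{4}$$

*Then $(p_n)$ is regular, and the shuffled laws $L\,p_n^{\otimes n}$ are tame over $(p_n)$.*

Proof. We have $p_n\to\varphi$ locally uniformly, and the moments converge. Regularity follows from Scheffé's lemma.

Let $\bar H_k=H_k-\int H_kp_n$, and let $\hat H_k(i)$ be $H_k(x_{ni}/\sqrt a)$ minus its mean over $i$. For $k\ge1$ these two systems are asymptotically orthonormal, under $p_n$ and under the uniform law on $\{1,\dots,n\}$ respectively. Put $\kappa_K=\sum_{k=1}^Ka^{k/2}\hat H_k\otimes\bar H_k$. Since $\int H_kp_{ni}=a^{k/2}H_k(x_{ni}/\sqrt a)$, we have $\langle\kappa,\hat H_k\otimes\bar H_k\rangle\to a^{k/2}$. By (4), $\|\kappa\|_2^2=\operatorname{tr}A\to\sum_{k\ge1}a^k$. Hence

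$$\|\kappa-\kappa_K\|_2^2\to\sum_{k>K}a^k.\tag{5}$$

As $\lambda_1$ is the squared operator norm of $\kappa$, (5) gives $\lambda_1\to a$. As $\max_i|\hat H_k(i)|=o(\sqrt n)$, it also gives $\max_iA_{ii}\to0$. Lemma 2.3 with $1<t<1/a$ now shows that $\sum_{l>l_0}\|L_l\|_2^2\le Ct^{-l_0}$ for large $n$. It remains to approximate $L_l$ for fixed $l$.

For a kernel $\Phi$ with $p_n$-mean zero in each of its $l$ variables, put

$$I_l(\Phi)=n^{-l/2}\sum_{j_1,\dots,j_l\ \mathrm{distinct}}\Phi(y_{j_1},\dots,y_{j_l}),\qquad\text{so that}\quad\|I_l(\Phi)\|_2\le\sqrt{l!}\,\|\Phi\|_2 .$$

Then $L_l=(1+o(1))I_l(\Phi)/l!$, with a deterministic factor $1+o(1)$, for

$$\Phi=n^{-l/2}\sum_{i_1,\dots,i_l\ \mathrm{distinct}}\ \prod_{s=1}^l\kappa(i_s,y_s)=\sum_{\mathcal P}\prod_{B\in\mathcal P}(-1)^{|B|-1}(|B|-1)!\,D_{|B|}(y_B).$$

The last equality is inclusion-exclusion over the partitions $\mathcal P$ of $\{1,\dots,l\}$, with $D_b=n^{-b/2}\sum_i\kappa(i,\cdot)^{\otimes b}$. Here $D_1=0$, and for $b\ge2$,

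$$\|D_b\|_2^2=\sum_{i,i'}A_{ii'}^b\le(\max_iA_{ii})^{b-2}(\operatorname{tr}A)^2 .$$

Thus only partitions into pairs contribute in the limit. By (5) we may replace $D_2$ by $\sum_{k\le K}a^k\bar H_k\otimes\bar H_k$, with an asymptotic error that tends to zero as $K\to\infty$.

We are left with a fixed linear combination of the variables $I_l(\bar H_{k_1}\otimes\dots\otimes\bar H_{k_l})$. Inclusion-exclusion expresses each of them as a polynomial in the sums $n^{-|B|/2}\sum_j\prod_{s\in B}\bar H_{k_s}(y_j)$. For $|B|=1$ these sums are coordinates of $T_n$. For $|B|\ge2$ they converge to constants in every $L^p$, $p<\infty$. Hence $L$ is approximated in $L^2$ by fixed polynomials in $T_n$. These can be truncated to test functions, because the moments of $T_n$ are bounded. ■

**3. Total variation approximation of dependent errors.** Put

$$m=\lfloor1/\gamma\rfloor,\qquad v_k=\sum_{j\in\mathbb Z}r_j^k .$$

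By (1), $v_k=\infty$ for $1\le k\le m$, and the series converges absolutely for $k>m$. We first split off a component of small variance that carries all the long memory. For $\varepsilon>0$ let

$$z_j=\frac{C_0}{\Gamma(\gamma)}\int_0^\varepsilon e^{-t|j|}t^{\gamma-1}\,dt,\qquad w_j=r_j-z_j,$$

$$V_k=\sum_{j\in\mathbb Z}(r_j^k-z_j^k),\qquad\Delta=\sum_{k>m}\sum_{j\in\mathbb Z}z_j^k .$$

Fix $c>0$ with $2c<\inf\hat r$, and put $a=1-c$.

LEMMA 3.1. *For all small $\varepsilon$ we have $z_0\le c/4$ and $\sum_j|w_j|<\infty$, and we may write*

$$\xi_i=\zeta_i+U_i+\sqrt c\,Z_i,$$

*where $\zeta,U,Z$ are independent centred stationary Gaussian sequences with covariances $z_j$, $w_j-c1_{\{j=0\}}$ and $1_{\{j=0\}}$. Moreover, $V_k\ge c$, $\sum_k|V_k-1|<\infty$ and $\sum_{k>m}|v_k-1|<\infty$. As $\varepsilon\downarrow0$, we have $V_k\uparrow v_k$ and $\Delta\to0$.*

Proof. The sequence $z$ is a mixture of AR(1) covariances. It satisfies $0\le z_j\le C_0|j|^{-\gamma}$, and $z_j\downarrow0$ as $\varepsilon\downarrow0$. Since $C_0j^{-\gamma}-z_j$ decays exponentially, $w$ is summable. Monotone convergence gives $V_k\uparrow v_k$. Dominated convergence gives $\Delta\to0$, because $(m+1)\gamma>1$.

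As $\varepsilon\downarrow0$, the continuous functions $\hat w$ increase to $\hat r$ away from zero. At zero they increase to $v_1$, which is either $\infty$ or $\hat r(0)$. By compactness, $\hat w>2c$ everywhere for small $\varepsilon$. This gives the decomposition.

The sequence $(r_j-c1_{\{j=0\}})^k-z_j^k$ is summable and is a sum of products of covariances, so its sum is nonnegative. Hence $V_k\ge1-a^k\ge c$. For $j\ne0$ we have $|r_j|,z_j\le a$, and therefore $|r_j^k-z_j^k|\le ka^{k-1}|w_j|$. This proves that $\sum_k|V_k-1|<\infty$. Finally, $\sum_{k>m}(v_k-V_k)=\Delta<\infty$. ■

Let $E'$ denote conditional expectation given $\zeta$, let $P_n^\zeta$ be the conditional shuffled law, and put

$$q_n=\frac1n\sum_{i=1}^n\varphi_{1-z_0}(\cdot-\zeta_i).$$

LEMMA 3.2. *For almost every $\zeta$, the sequence $(q_n)$ is regular, and $(P_n^\zeta)$ is tame over $(q_n)$ with limit $\nu=\bigotimes_{k\ge1}\mathcal N(0,V_k)$.*

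Proof. All our Gaussian sequences are ergodic, since their covariances tend to zero. In particular, almost surely $(q_n)$ is regular and $q_n\to\varphi$ locally uniformly.

*Step 1: the conditional limit law of $T_n$.* Let $R=\sum_{k=1}^Kc_kH_k$. Given $\zeta$, expand $R(\xi_i)$ in Hermite polynomials of $(\xi_i-\zeta_i)/\sqrt{w_0}$. The coefficients are at most $C(1+|\zeta_i|)^K$ in absolute value.

Consider the conditional cumulants of $n^{-1/2}\sum_iR(\xi_i)$. The contribution of lag $j$ to the variance is bounded by $C|w_j|\,n^{-1}\sum_i(1+|\zeta_i|)^{2K}$. By the ergodic theorem it tends to $\sum_kc_k^2(r_j^k-z_j^k)$. Hence the variance tends almost surely to $\sum_kc_k^2V_k$.

A cumulant of order $l\ge3$ is a sum over connected diagrams of products of the correlations $w_j/w_0$. Keep a spanning tree of each diagram and bound the other correlations by one. Since $w$ is summable and $\max_{i\le n}|\zeta_i|=O(\sqrt{\log n})$ almost surely, the cumulant is $O(n^{1-l/2}(\log n)^{Kl})$. Thus $T_n$ converges in law to $\nu$ under $P_n^\zeta$.

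*Step 2: two estimates.* Put $S_i=\zeta_i+U_i$, $p_{ni}=\varphi_c(\cdot-S_i)$ and $p_n=n^{-1}\sum_ip_{ni}$. Then $E'p_n=q_n$. With dots denoting derivatives in $y$, let

$$\rho_n(y)=\frac1{nq_n(y)}\sum_iE'\bigl[p_{ni}(y)^2+\dot p_{ni}(y)^2\bigr].$$

Eventually at least half of $\zeta_1,\dots,\zeta_n$ lie in $[-1,1]$. Since $z_0\le c/4$, we then have $1/q_n(y)\le C\exp(y^2/(2-2c/3))$. On the other hand,

$$E\bigl[p_{ni}(y)^2+\dot p_{ni}(y)^2\bigr]\le C(1+y^2)\exp(-y^2/(2-c)).$$

The product of these bounds decays like a Gaussian function. So $\int(1+y^2)\rho_n$ is eventually bounded by the average of an integrable function of $\zeta_i$, and the ergodic theorem yields

$$\limsup_n\int(1+y^2)\rho_n(y)\,dy<\infty\quad\text{almost surely.}\tag{6}$$

By Gebelein's inequality, the correlation between functions of $U_i$ and $U_j$ is at most $|\operatorname{Corr}(U_i,U_j)|$ in absolute value. These bounds are summable, so

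$$nE'\bigl[(p_n-q_n)^2+(\dot p_n-\dot q_n)^2\bigr]\le Cq_n\rho_n.\tag{7}$$

Let $h_n=\sqrt n(p_n-q_n)/\sqrt{q_n}$. By (6) and (7), $E'\int y^2h_n^2$ is bounded, and so is the conditional mean square of the Sobolev $H^1$ norm of $\sqrt n(p_n-q_n)$. By Rellich's theorem, $(h_n)$ is conditionally tight in $L^2(\mathbb R)$.

Next let $\tau_n=\sum_ip_{ni}^2/\sum_ip_{ni}$, so that $\tau_n\le\max_ip_{ni}\le(\sum_ip_{ni}^2)^{1/2}$. We split according to whether $p_n(y)\ge q_n(y)/2$. The Cauchy-Schwarz and Chebyshev inequalities and (7) give

$$E'\tau_n\le2\rho_n+(nq_n\rho_n)^{1/2}\Bigl(\frac{4C\rho_n}{nq_n}\Bigr)^{1/2}\le C'\rho_n .$$

The functions $\tau_n$ are uniformly bounded and converge almost surely, at every $y$, to $E\varphi_c(y-S_1)^2/\varphi(y)$. This function has integral $1/c$. By (6), condition (4) therefore holds in conditional probability.

*Step 3: tameness.* Fix $\zeta$. Every subsequence has a further one along which $h_n$ converges in conditional law. By Skorokhod's theorem we can realize the vectors $(S_1,\dots,S_n)$ on one probability space so that $h_n$, the integral in (4) and all empirical moments converge almost surely.

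Given $S$, the $\xi_i$ are independent with densities $p_{ni}$. By Lemmas 2.4 and 2.2, their shuffled laws are almost surely tame over $(q_n)$. By Lemma 2.1(c), $(P_n^\zeta)$ is tame along the subsequence. By Step 1 its limit is always $\nu$, so the whole sequence is tame. ■

We now define the approximating mixtures. Fix an integer $s\ge0$ and numbers $0<\beta<\beta'<\min(\gamma,1)/2$. Let $\mathcal D_n$ be the set of probability densities

$$\psi=(1+u)\varphi\quad\text{with}\quad\max_{0\le l\le s}\ \sup_y|u^{(l)}(y)|\le n^{-\beta}.$$

Take a smooth function $0\le\chi\le1$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\chi_n(y)=\chi(y/\log n)$, $m_n=m+\lceil\log\log n\rceil$ and

$$\psi_{n,t}=\Bigl(1+\sum_{k=1}^{m_n}t_k\Bigl(\chi_nH_k-\int\chi_nH_k\varphi\Bigr)\Bigr)\varphi .$$

Recall that $|H_k(y)|\le(|y|+\sqrt k)^k$ and $H_k'=\sqrt kH_{k-1}$. Hence, for large $n$ and uniformly over $\max_k|t_k|\le2n^{-\beta'}$,

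$$\psi_{n,t}\in\mathcal D_n,\qquad\Bigl\|\frac{\psi_{n,t}}\varphi-1-\sum_{k=1}^{m_n}t_kH_k\Bigr\|_{L^2(\varphi)}=o(n^{-1/2}).\tag{8}$$

Let $\omega_k\ge0$, $k>m$, be a summable sequence, and let $Z_k'$ be standard normal variables, independent of each other and of everything else. Put

$$\theta_k=\frac1n\sum_{i=1}^nH_k(\xi_i)\quad(k\le m),\qquad\theta_k=\sqrt{\omega_k/n}\;Z_k'\quad(m<k\le m_n),$$

and $\theta_k=0$ for $k>m_n$. Let $\Psi_n=\psi_{n,\theta}$ if this function belongs to $\mathcal D_n$, and $\Psi_n=\varphi$ otherwise. Finally, let

$$M_n^\omega=E\,\Psi_n^{\otimes n}$$

be the law of a conditionally i.i.d. sample from $\Psi_n$. For $\omega=0$ this mixture has only $m$ random parameters.

THEOREM 3.1. *Assume* (1).

(a) *For every $\omega$ as above, $(P_n)$ and $(M_n^\omega)$ are mutually contiguous.*

(b) *If $v_k\ge1$ for all $k>m$, in particular if all $r_j\ge0$, then with $\omega_k=v_k-1$,*

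$$\|P_n-M_n^\omega\|\to0 .$$

(c) *If $v_k<1$ for some $k>m$, then for arbitrary mixtures $M_n$ of i.i.d. laws,*

$$\liminf_n\|P_n-M_n\|\ge\tfrac12\bigl(e^{-v_k/2}-e^{-1/2}\bigr)>0 .$$

(d) *Whatever the values of $v_k$, if $|g_n|\le1$ and $\sup_{\psi\in\mathcal D_n}|\int g_n\,d\psi^{\otimes n}|\to0$, then $\int g_n\,dP_n\to0$.*

Proof. Fix a small $\varepsilon$, and put $M_n^\zeta=E'\Psi_n^{\otimes n}$. The Hermite coefficients of $q_n/\varphi\in L^2(\varphi)$ are

$$\vartheta_k=\frac1n\sum_iE'H_k(\xi_i),\qquad E\vartheta_k^2=\frac1{n^2}\sum_{i,j}z_{i-j}^k .$$

Let $\mu_n=(\sqrt n\,\vartheta_k1_{\{k>m\}})_{k\ge1}$. Since $E\mu_{nk}^2\le\sum_jz_j^k$, the sequence $(\mu_n)$ is tight in $\ell^2$, and $E|\mu_n|^2\le\Delta$. For $k\le m$ we have $E\vartheta_k^2=O(n^{-\gamma}\log n)$. Given $\delta>0$, there is therefore a compact set $\mathcal K\subset\ell^2$ such that the events

$$\mathcal A_n=\Bigl\{\mu_n\in\mathcal K,\ \max_{1\le k\le m}|\vartheta_k|\le n^{-\beta'}\Bigr\}$$

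have probability at least $1-\delta$ for large $n$.

Fix $\zeta$ as in Lemma 3.2. Call a subsequence *admissible* if along it $\mathcal A_n$ occurs and $\mu_n$ converges to some $\mu$. Every subsequence along which $\mathcal A_n$ occurs contains an admissible one.

Along an admissible subsequence, consider $b_n=\sqrt n(\theta-\vartheta)$. Its first $m$ coordinates are $T_{nk}(\xi)$, and they are conditionally independent of the others. By Lemma 3.2, $b_n$ converges in conditional law in $\ell^2$ to a vector with independent coordinates. These are distributed as $\mathcal N(0,V_k)$ for $k\le m$ and as $\mathcal N(-\mu_k,\omega_k)$ for $k>m$. With conditional probability tending to one, (8) applies to $t=\theta$, and then

$$\sqrt n\,\frac{\Psi_n-q_n}{\sqrt\varphi}=\sqrt\varphi\sum_{k\ge1}b_{nk}H_k+o(1)\quad\text{in }L^2(\mathbb R).$$

By Skorokhod's theorem and Lemmas 2.2 and 2.1(c), $(M_n^\zeta)$ is tame over $(q_n)$ along the subsequence, with limit

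$$\nu'=\bigotimes_{k\le m}\mathcal N(0,V_k+1)\otimes\bigotimes_{k>m}\mathcal N(-\mu_k,1+\omega_k).$$

(a) By Lemma 3.1 and Kakutani's theorem, $\nu$ and $\nu'$ are equivalent to $\nu_0$. Thus $(P_n^\zeta)$ and $(M_n^\zeta)$ are mutually contiguous along admissible subsequences.

Suppose that $M_n^\omega(B_n)\to0$. Any subsequence has a further one along which $M_n^\zeta(B_n)\to0$ almost surely. Along it $1_{\mathcal A_n}P_n^\zeta(B_n)\to0$ almost surely. Hence $\limsup P_n(B_n)\le\delta$, and $\delta$ is arbitrary. The reverse implication is proved in the same way.

(b) Now $1+\omega_k=v_k\ge V_k$. For $t\ge0$, the Kullback-Leibler divergence of $\mathcal N(x,V+t)$ from $\mathcal N(0,V)$ is at most $(x^2+t)/(2V)$. By Lemma 2.1(a) and Pinsker's inequality, along admissible subsequences

$$\|P_n^\zeta-M_n^\zeta\|^2\to\|\nu-\nu'\|^2\le\sum_{k\le m}\frac1{V_k}+\frac{\Delta+|\mu|^2}c .$$

Consequently, almost surely,

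$$1_{\mathcal A_n}\Bigl(\|P_n^\zeta-M_n^\zeta\|^2-\sum_{k\le m}\frac1{V_k}-\frac{\Delta+|\mu_n|^2}c\Bigr)_+\to0 .$$

Bounded convergence and convexity give

$$\limsup_n\|P_n-M_n^\omega\|^2\le4\delta+\sum_{k\le m}\frac1{V_k}+\frac{2\Delta}c .$$

The left side depends on neither $\delta$ nor $\varepsilon$. By Lemma 3.1 the right side tends to zero as $\delta,\varepsilon\to0$.

(c) Put $l=\lfloor n/2\rfloor$ and

$$\Sigma=\frac1{\sqrt n}\sum_{j\le n}H_k(y_j),\qquad\Sigma'=\frac1{\sqrt n}\sum_{j\le l}\bigl(H_k(y_j)-H_k(y_{l+j})\bigr).$$

Under an i.i.d. law, $Ee^{i\Sigma'}=|Ee^{iH_k(y_1)/\sqrt n}|^{2l}\ge|Ee^{i\Sigma}|$. The inequality $|Ee^{i\Sigma}|\le Ee^{i\Sigma'}$ persists under mixtures.

Under $P_n$, $\Sigma$ tends in law to $\mathcal N(0,v_k)$ by the Breuer-Major theorem [2], which applies because $\sum_j|r_j|^k<\infty$. All empirical moments of the $H_k(\xi_i)$ converge almost surely, the first two to $0$ and $1$. So the permutation central limit theorem [20], applied given $\xi$, shows that $\Sigma'$ tends in law to $\mathcal N(0,1)$. Hence $e^{-v_k/2}\le e^{-1/2}+2\liminf_n\|P_n-M_n\|$.

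(d) Along an admissible subsequence, take a finitely supported $b$ and put $t_k=\vartheta_k1_{\{k\le m\}}+b_k/\sqrt n$. By (8) and Lemma 2.2, $\psi_{n,t}\in\mathcal D_n$ and $(\psi_{n,t}^{\otimes n})$ is tame with limit $\nu_{b-\mu}$. Lemma 2.1(d) gives $\int g_n\,dP_n^\zeta\to0$ along this subsequence. Thus $1_{\mathcal A_n}\int g_n\,dP_n^\zeta\to0$ almost surely, and $\limsup|\int g_n\,dP_n|\le\delta$. ■

**4. Transfer of convergence rates and limit laws.** Call a measurable function $R_n$ of the pairs $(X_i,\xi_i)$, $i\le n$, *symmetric* if it is unchanged when the pairs are permuted. It may depend on $f$ and $G$. The loss of any estimator that ignores the order of the data is symmetric, and so is $\bar\eta=n^{-1}\sum_i\eta_i$. The same is true for errors of the form $G(X_i,\xi_i)$, as in [5].

Let $P_\psi$ refer to the model in which the $\xi_i$ are i.i.d. with density $\psi$. For $\psi\in\mathcal D_n$ the errors are then i.i.d., and their law has a density between $1-n^{-\beta}$ and $1+n^{-\beta}$ with respect to the original marginal law.

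COROLLARY 4.1. *Assume* (1), *and let $R_n$ be symmetric with values in a separable metric space.*

(a) *If $R_n$ converges in law to the same limit under $P_{\psi_n}$ for every sequence $\psi_n\in\mathcal D_n$, then it converges to this limit in the dependent model.*

(b) *If $R_n$ is real and $R_n=O_p(1)$ under $P_{\psi_n}$ for every such sequence, then $R_n=O_p(1)$ in the dependent model.*

(c) *If $v_k\ge1$ for all $k>m$, then*

$$P(R_n\in B)\le\sup_{\psi\in\mathcal D_n}P_\psi(R_n\in B)+o(1),$$

*uniformly in $R_n$, $B$ and the design distribution.*

Proof. For bounded $F$, the function $g_n(y)=EF(R_n((X_i,y_i)_{i\le n}))$ is symmetric in $y$. Hence $EF(R_n)=\int g_n\,dP_n$. For (a), take $F$ continuous with integral zero under the limit law, and apply Theorem 3.1(d). For (b), apply it to the indicators of $\{|R_n|>t_n\}$, with arbitrary $t_n\to\infty$. Part (c) follows from Theorem 3.1(b). ■

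Many results for independent errors are available only under normality. The next theorem shows exactly when this is enough. Put

$$\mathcal G_0=\{\mathcal N(0,1)\},\quad\mathcal G_1=\{\mathcal N(x,1):|x|\le1\},\quad\mathcal G_2=\{\mathcal N(x,v):|x|\le1,\ \tfrac12\le v\le2\}.$$

THEOREM 4.1. *Assume* (1), *and let $l\in\{0,1,2\}$. The implication*

$$\sup_{\psi\in\mathcal G_l}\psi^{\otimes n}(B_n)\to0\ \Longrightarrow\ P\bigl((\xi_1,\dots,\xi_n)\in B_n\bigr)\to0$$

*holds for all permutation invariant Borel sets $B_n$ if and only if $\gamma>1/(l+1)$.*

Proof. The condition on $\gamma$ means that $m\le l$. For sufficiency we may take $l=m$, and we use Theorem 3.1(a) with $\omega=0$. If $m=0$, then $\Psi_n=\varphi$ and we are done.

Otherwise let $\tilde\psi$ be the density of $\mathcal N(\theta_1,1+\tau)$, where $\tau=0$ if $m=1$ and $\tau=\sqrt2\,\theta_2-\theta_1^2$ if $m=2$. Since $E\theta_k^2=O(n^{-k\gamma}\log n)$ for $k\le m$, we have

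$$\varrho=|\theta_1|+|\tau|^{1/2}=O_p(n^{-\gamma/2}\log n).$$

The $k$th Hermite coefficient of $\tilde\psi/\varphi$ is $E_Z(\theta_1+\sqrt\tau Z)^k/\sqrt{k!}$, where $Z$ is standard normal and $\sqrt\tau$ may be imaginary. It equals $\theta_k$ for $k\le m$, and its modulus is at most $2\varrho^k$ for all $k$. By (8) and the inequality $(m+1)\gamma>1$,

$$n\int(\tilde\psi-\Psi_n)^2/\varphi=O_p(n\varrho^{2m+2})+o_p(1)=o_p(1).$$

As $\Psi_n\ge\varphi/2$ for large $n$, the squared Hellinger distance between $\tilde\psi$ and $\Psi_n$ is $o_p(1/n)$. Hence $\|\tilde\psi^{\otimes n}-\Psi_n^{\otimes n}\|=o_p(1)$. Since $\tilde\psi\in\mathcal G_m$ with probability tending to one, we get $M_n^0(B_n)\to0$, and so $P_n(B_n)\to0$.

For necessity let $k=l+1\le m$. If $k=1$, then $\sqrt n\,\bar\xi$ is Gaussian with variance tending to infinity, which contradicts the implication. If $k=2$ or $3$, the statistic

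$$J_n(y)=n^{-1/2}\sum_i\bigl((y_i-\bar y)^k-EZ^k\bigr)$$

is tight uniformly over $\mathcal G_l$. The implication would make $J_n(\xi)$ tight. A tight sequence of Gaussian polynomials of bounded degree is bounded in $L^2$, by hypercontractivity and the Paley-Zygmund inequality.

Let $\tilde r$ and $\tilde w$ be the covariance matrices of the vectors $\xi$ and $\xi-\zeta$ after subtraction of their sample means. The component of $J_n(\xi)$ in the $k$th Wiener chaos has variance $k!\,n^{-1}\sum_{i,j}\tilde r_{ij}^k$. We have $\tilde r\succeq\tilde w\succeq0$ and $\tilde w_{ij}=w_{i-j}+O(1/n)$. By Schur's product theorem,

$$\frac1n\sum_{i,j}\tilde r_{ij}^k\ge\frac1n\sum_{i,j}\tilde w_{ij}^k\to\sum_jw_j^k .$$

For $j\ge1$ we have $w_j\ge-|r_j^*|$, and $w_j\uparrow r_j$ as $\varepsilon\downarrow0$. By Fatou's lemma the last sum tends to $v_k=\infty$. This is a contradiction. ■

For example, let $\eta_i=\sigma\xi_i$ and $1/2<\gamma<1$. Let $\hat f$ be any symmetric estimator that commutes with adding a constant to the responses. The law of $\hat f-f-\bar\eta$ is then the same throughout $\mathcal G_1$. Suppose that $\hat f$ has error $O_p(\delta_n)$ in some fixed norm under i.i.d. $\mathcal N(0,\sigma^2)$ errors. Theorem 4.1, applied to level sets of the functions $g_n$ above, shows that its error in the dependent model is $O_p(\delta_n+n^{-\gamma/2})$. No uniformity needs to be checked.

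For errors outside (1), Lemma 2.3 directly gives a one-sided comparison, at the price of adding independent noise to the responses.

THEOREM 4.2. *Let $p$ be a density with $p(y-x)\le W(x)p(y)$ for all $x,y$, where $W$ is even, and let $\varepsilon_i$ be i.i.d. with density $p$. For real $x_1,\dots,x_n$ put $\bar W=n^{-1}\sum_iW(x_i)$ and $p_n=n^{-1}\sum_ip(\cdot-x_i)$. Then for every permutation invariant Borel set $B$,*

$$P\bigl((x_i+\varepsilon_i)_{i\le n}\in B\bigr)\le\exp(\bar W^4/2)\,p_n^{\otimes n}(B)^{1/2}.$$

Proof. Put $p_{ni}=p(\cdot-x_i)$. Then $p/W(x_i)\le p_{ni}\le W(x_i)p$, and so $p/\bar W\le p_n\le\bar Wp$. This gives $\operatorname{tr}A\le\bar W^2$. For $g\in L^2(p_n)$ it also gives

$$\frac1n\sum_i\operatorname{Var}_{p_{ni}}g\ge\bar W^{-1}\operatorname{Var}_pg\ge\bar W^{-2}\operatorname{Var}_{p_n}g,$$

which means that $\lambda_1\le1-\bar W^{-2}$. By Lemma 2.3,

$$\|L\|_2^2\le\exp\bigl(\operatorname{tr}A/(1-\lambda_1)\bigr)\le\exp(\bar W^4).$$

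The Cauchy-Schwarz inequality completes the proof. ■

If $p(y)$ is proportional to $(1+|y|/\tau)^{-l}$ with $l>3$, one can take $W(x)=(1+|x|/\tau)^l$, and the added noise has variance $O(\tau^2)$. Conditioning on $x_i=\eta_i$, we have $\bar W=O_p(1)$ for every error sequence with bounded $l$th absolute moments, whatever its dependence.

**5. Square prediction error of data-driven series estimators.** Let $\mathcal S_N$, $N\in\mathcal I_n$, be a finite family of finite-dimensional function spaces, each containing the constants. We identify a function with the vector of its values at $X_1,\dots,X_n$, and write $|\cdot|$ for the Euclidean norm. Let $\Pi_N$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal S_N$, and let $k_N$ be its rank. Put

$$d_{nN}=n^{-1}|f-\Pi_NY|^2,\qquad b_{nN}=n^{-1}|f-\Pi_Nf|^2 .$$

Let $\hat N$ minimize $|Y-\Pi_NY|^2+\operatorname{pen}(N)$, with ties broken in a fixed order.

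THEOREM 5.1. *Assume* (1). *The design distribution and $f$ are arbitrary.*

(a) *Let $\eta_i=G(\xi_i)$ have variance $\sigma^2>0$ and a finite fourth moment. Let $\mathcal S_N=\operatorname{span}\{e_1,\dots,e_N\}$, $N\le n$, with $e_1=1$, and let $\operatorname{pen}(N)=2\sigma^2k_N$. Then for every $\delta>0$,*

$$d_{n\hat N}\le\bar\eta^2+(1+\delta)\min_N\bigl(b_{nN}+\sigma^2k_N/n\bigr)+O_p(1/n).$$

(b) *Let $\eta_i=\sigma\xi_i$, and let the family be arbitrary. Take weights $x_N\ge0$ with $\sum_Ne^{-x_N}=O(1)$, and let $\operatorname{pen}(N)=K\sigma^2(\sqrt{k_N}+\sqrt{2x_N})^2$ with $K>1$. Then*

$$d_{n\hat N}\le\bar\eta^2+\frac2{1-K^{-1/2}}\min_N\bigl(b_{nN}+\operatorname{pen}(N)/n\bigr)+O_p(1/n).$$

Proof. All quantities involved are symmetric. By Corollary 4.1(b), with $s=2$, it suffices to work under $P_{\psi_n}$, $\psi_n\in\mathcal D_n$. Neither $\hat N$ nor $d_{nN}-\bar\eta^2$ changes when a constant is added to the errors, so we may centre them. We condition on the design and use the classical arguments for independent errors (see [16] and [1]).

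(a) The errors now have bounded fourth moments and variance tending to $\sigma^2$. Put $R_N=nb_{nN}+\sigma^2k_N$. We claim that for every $\delta>0$, uniformly in $N$,

$$\bigl||\Pi_N\eta|^2-\sigma^2k_N\bigr|+|\langle\eta,f-\Pi_Nf\rangle|\le\delta R_N+O_p(1).\tag{9}$$

The inner product has fourth moment at most $CR_N^2$. Its modulus therefore exceeds $\delta R_N+t$ with probability at most $C_\delta(k_N+t)^{-2}$. Distinct projections have distinct ranks, so these probabilities sum to $O(1/t)$.

Next, $|\Pi_N\eta|^2$ has variance at most $Ck_N$ and increases with $N$. Apply Chebyshev's inequality at the ranks $\lceil(1+\delta)^j\rceil$ and at the largest rank. The resulting sum of the bounds $Ck/(\delta k+t)^2$ tends to zero as $t\to\infty$, uniformly in $n$. Monotonicity handles the intermediate ranks. After renaming $\delta$, this proves (9).

By (9), both $nd_{nN}$ and the selection criterion minus $|\eta|^2$ differ from $R_N$ by at most $2\delta R_N+O_p(1)$. The assertion follows.

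(b) We have $-(\log\psi_n)''\ge1-o(1)$. By concentration for strongly log-concave measures [15], there are $\sigma_n\to\sigma$ with the following properties. The errors have variance at most $\sigma_n^2$, and a $1$-Lipschitz function of $\eta$ exceeds its mean by $\sigma_n\sqrt{2x}$ with probability at most $e^{-x}$.

Let $\Pi_N'$ be the projection onto $\mathcal S_N+\mathbb Rf$. With probability $1-O(e^{-t})$, for all $N$,

$$|\Pi_N'\eta|\le\sigma_n\bigl(\sqrt{k_N+1}+\sqrt{2(x_N+t)}\bigr).$$

Hence $K^{1/2}|\Pi'_N\eta|^2\le\operatorname{pen}(N)+O_p(1)$ uniformly in $N$.

Let $N_0$ attain the minimum in (b), and put $f_0=\Pi_{N_0}f$ and $\hat f=\Pi_{\hat N}Y$. By the definition of $\hat N$,

$$|\hat f-f|^2\le|f_0-f|^2+\operatorname{pen}(N_0)-\operatorname{pen}(\hat N)+2\langle\eta,\hat f-f\rangle+2\langle\eta,f-f_0\rangle .$$

The last two terms are at most $K^{1/2}|\Pi'_{\hat N}\eta|^2+K^{-1/2}|\hat f-f|^2$ and $|f-f_0|^2+O_p(1)$, respectively. Rearranging gives (b). ■

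In part (a), suppose that $E\eta_1=0$, $\gamma<1$ and $\inf_{g\in\mathcal S_N}E(f(X_1)-g(X_1))^2=O(N^{-2\alpha})$ for some $\alpha>0$. By Gebelein's inequality $E\bar\eta^2=O(n^{-\gamma})$, and therefore

$$d_{n\hat N}=O_p\bigl(n^{-2\alpha/(2\alpha+1)}+n^{-\gamma}\bigr).$$

The estimator uses neither $\alpha$ nor $\gamma$. No condition on a design density or on the size of the functions $e_k$ is needed.

**6. Conclusions.** For the errors considered in Theorem 5.1(a), the last rate is faster than the rate $n^{-2\alpha\gamma/(2\alpha+1)}$ of [18]. The exponent itself is known from the minimax results for the integrated error in [8] and [21]. Here it is one instance of Corollary 4.1, which applies equally to nonlinear and data-driven procedures and to limit distributions.

The general penalty of Caron, Dedecker and Michel [3] for dependent Gaussian errors involves the spectral radius of the covariance matrix, which is of order $n^{1-\gamma}$; see also [4]. Those papers allow fixed or dependent designs. Theorem 5.1(b) shows that under (1) and an i.i.d. design, the Birgé-Massart penalty for independent errors gives an oracle inequality in probability with no change in its constant.

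The spectral condition in (1) cannot simply be dropped. For $\xi_i=(Z_i-Z_{i-1})/\sqrt2$, the event $\{|\sum_i\xi_i|\le n^{1/4}\}$ has probability tending to one. By the Berry-Esseen theorem, its probability under i.i.d. sampling tends to zero uniformly over $\mathcal D_n$.

The transfer principle concerns probabilities and bounded losses. Expectations of unbounded losses require a separate uniform integrability argument. We have not obtained a rate of convergence in Theorem 3.1(b), and non-Gaussian linear processes are in general covered only by Theorem 4.2.
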